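# Average-Linkage Keeps Its Own Clusters Embeddable

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster embedding speeds up average-linkage by replacing every cluster with a vector. The known sparse embedding is designed for arbitrary clusters. Its distortion bound is $5\sqrt3$, and it has to be recomputed from the data after a merge.

This paper asks how well one can embed the clusters that the algorithm actually builds. We prove that in every metric space, the distances between two clusters of an average-linkage run have standard deviation at most their mean. In Euclidean space this gives a sparse embedding with distortion $\sqrt2$ that is updated in $O(d)$ time per merge. No Euclidean embedding achieves this distortion on arbitrary clusters, even in the plane. It also follows that average-linkage on squared distances is a $\sqrt2$-approximate average-linkage. More generally, linkage by the $p$-th power mean is equivalent to average-linkage, up to constant factors, exactly when $0\le p<\infty$.

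**Keywords:** Hierarchical Clustering, Average-linkage, Cluster Embeddings, Reverse Hölder Inequalities

## 1. Introduction

Average-linkage starts from singletons and repeatedly joins the two clusters whose points are closest on average. A *$c$-approximate* version may join any pair whose average distance is within a factor $c$ of the smallest. Computing these averages is expensive, so it is useful to have a short summary of each cluster from which they can be estimated.

Lavastida, Lu, Moseley and Wang (2021) introduced such a summary for points in $\mathbb R^d$, the *sparse cluster embedding*. It stores the centroid of a cluster and, in a coordinate private to that cluster, the mean distance to the centroid. Distances between these vectors approximate average distances within a factor $5\sqrt3$.

**Updating an Embedding:** The mean distance to the centroid of a union is not determined by the summaries of its parts. Lavastida et al. list this as one of the two obstacles in their algorithm. They batch merges in the analysis and use reservoir sampling in the implementation.

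The standard deviation of a cluster has no such problem, but it reproduces the *root mean square* distance between clusters. One outlier can make this arbitrarily larger than the average distance.

**Research Challenges:** That objection lets an adversary choose the clusters. In a clustering algorithm the adversary chooses only the points, and every cluster has a history of cheap merges. The experiments of Lavastida et al. suggest that this matters: the largest embedding ratio in their Table 8 is $1.123$. Are the clusterings that average-linkage reaches provably easier to embed than arbitrary ones? If so, does this remain true when the embedding itself selects the merges?

**Results:** Both answers are yes, with no assumption on the input.

- In a $c$-approximate run in any metric space, the distances between two current clusters have standard deviation at most $c$ times their mean. This holds whether merges are selected by average or by root mean square distance (Theorem 1). In particular, the two exact algorithms are $\sqrt2$-approximations of each other.
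- Centroid and standard deviation give a $(d+1)$-sparse embedding with distortion $\sqrt{1+c^2}$ throughout such a run. It is updated deterministically in $O(d)$ time per merge (Theorem 9). The order of growth in $c$ is optimal for this embedding.
- For arbitrary clusterings, every Euclidean embedding needs distortion at least $3/2$ for points in the plane, and $\sqrt3-o(1)$ as $d\to\infty$ (Theorem 10). Both numbers exceed $\sqrt2$.
- Linkage by the $p$-th power mean has the same constant-factor approximate runs as average-linkage if and only if $0\le p<\infty$ (Theorem 12). The case $p=0$ is the geometric mean.

**The Technique - An Invariant That Survives Merging:** A bound on the ratio of standard deviation to mean cannot be carried through a merge by itself, because mixing two distributions can increase the ratio. We maintain a stronger inequality that involves the most expensive merge so far. Cohesion inside the clusters preserves it under mixing. Separation between the clusters preserves it when merges become more expensive. Balancing the two gives the constant $\sqrt{1+c^2}$.

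**Paper Organization:** Section 2 fixes notation. Section 3 proves the variance inequality, and Section 4 applies it to embeddings. Section 5 classifies the power means. Appendix A treats the geometric mean, and Appendix B contains the lower bounds.

**Related Work:** Abboud et al. (2019) gave a sub-quadratic $(1+\epsilon)$-approximate average-linkage in $\ell_1$, using cluster representations that multiply the dimension by a polynomial in $\log n$ and $1/\epsilon$. Our subject is the accuracy of summaries with $d+O(1)$ numbers, and we do not claim a better running time exponent.

Size, centroid and variance form the clustering feature of BIRCH (Zhang et al., 1996). Average-linkage on squared distances is the version accelerated by Schneider and Vlachos (2014), and Yu et al. (2021) implement the squared and unsquared versions as separate methods. Fernández and Gómez (2020) proposed the power-mean linkages and compared them experimentally. We know of no earlier approximation guarantee between two of these methods.

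The closest structural results are due to Laber and Batista (2024). For exact average-linkage they show that the average distance inside a cluster is at most the smallest average distance between clusters, and that the diameter is at most $O(\log n)$ times as large. This gives our comparison of moments with an $O(\log n)$ factor in place of a constant. Lemma 2 begins with the same averaging argument as their first result.

Our tools come from harmonic analysis. Lemma 14 adapts the inequality of John and Nirenberg (1961). The invariant uses tangents to a parabola, as do the Bellman functions of Slavin and Vasyunin (2012), and Lemma 7 is an analogue of their comparison of first and second moments. Lemma 15 adapts the principle that a reverse Hölder inequality controls negative moments (Coifman and Fefferman, 1974; see Dindoš and Wall, 2009, for sharp exponents). In those works an oscillation or reverse Hölder bound is the hypothesis. Here it has to be derived from the greedy rule. We prove all the versions that we use.

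## 2. Preliminaries

**Notation:** The input is a finite metric space $(S,D)$ whose points have positive weights. Unit weights give the usual setting, and integer weights model repeated points. For disjoint $A,B\subset S$, let $Z_{A,B}=D(X,Y)$, where $X\in A$ and $Y\in B$ are drawn independently in proportion to weight. We write $x_+=\max(x,0)$.

**Linkages:** Let $M_p(A,B)=(\mathbb E Z_{A,B}^p)^{1/p}$. The limiting cases are $M_0=\exp\mathbb E\ln Z_{A,B}$, single-linkage $M_{-\infty}$ and complete-linkage $M_\infty$. The value $M_p$ is nondecreasing in $p$. We write $\mathrm{Avg}=M_1$ and $\mathrm{Rms}=M_2$.

**Runs:** A *run* is a sequence of clusterings $\mathcal C_0,\mathcal C_1,\dots$, where $\mathcal C_0$ consists of singletons and step $j$ merges two clusters of $\mathcal C_{j-1}$. A *pair at time $j$* consists of two distinct clusters of $\mathcal C_j$. Step $j$ is *$c$-approximate for $M_p$*, where $c\ge1$, if the merged pair has value at most $c$ times the minimum of $M_p$ over pairs at time $j-1$. A run is $c$-approximate if all its steps are, and *exact* if $c=1$.

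The value $M_p(A_1\cup A_2,B)$ lies between $M_p(A_1,B)$ and $M_p(A_2,B)$. Hence the minimum of $M_p$ over pairs never decreases during a run.

Let $a_j$ be the minimum of $\mathrm{Avg}$ at time $j$. Let $T_j$ and $R_j$ be the largest values of $\mathrm{Avg}$ and $\mathrm{Rms}$ among the first $j$ merged pairs, with $T_0=R_0=0$.

**Blends:** Suppose step $j$ merges $A_1$ and $A_2$, and $B$ is a third cluster of $\mathcal C_{j-1}$. For $s\in[0,1]$, let $Z_s$ be distributed as $Z_{A_1,B}$ with probability $1-s$ and as $Z_{A_2,B}$ with probability $s$. We call $Z_s$ a *blend at step $j$*. For any function $F$, the expectation $\mathbb EF(Z_s)$ is affine in $s$.

We identify a pair $(A,B)$ with the distribution of $Z_{A,B}$. Then each pair created by step $j$ is a blend at step $j$.

**Cluster Embeddings:** A map $\phi$ from the clusters of a clustering to a Hilbert space has *distortion $\alpha$* if $\mathrm{Avg}(A,B)\le\|\phi(A)-\phi(B)\|\le\alpha\,\mathrm{Avg}(A,B)$ for all $A\ne B$. It is *$k$-sparse* if each image has at most $k$ nonzero coordinates.

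## 3. A Variance Inequality for Average-Linkage

This section proves the main inequality. The metric is arbitrary.

**Theorem 1** *Suppose each step of a run is $c$-approximate for $\mathrm{Avg}$ or for $\mathrm{Rms}$. Then every pair and every blend satisfies*
$$\operatorname{Var}Z\le c^2(\mathbb EZ)^2 .$$
*In particular, $\mathrm{Avg}\le\mathrm{Rms}\le\sqrt{1+c^2}\,\mathrm{Avg}$ for every pair. Moreover, every step is $c\sqrt{1+c^2}$-approximate for both linkages.*

**An Absolute Bound:** We first bound the variance by the cost of past merges.

**Lemma 2** *In any run, every pair at time at most $j$ and every blend at step at most $j$ has $\operatorname{Var}Z\le R_j^2$.*

**Proof** For a distribution $\nu$ on $S$, let $e(\nu)=\mathbb E D(X,X')^2$, where $X,X'\sim\nu$ are independent. If $\nu$ mixes the distributions on $A_1$ and $A_2$ with weights $1-s$ and $s$, then
$$e(\nu)=(1-s)^2e(A_1)+s^2e(A_2)+2s(1-s)\,\mathrm{Rms}(A_1,A_2)^2 .$$
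By induction, $e\le R_j^2$ for every cluster formed by time $j$, and for every mixture of two clusters merged with each other by time $j$. For such a distribution and any 1-Lipschitz function $f$,
$$\operatorname{Var}f(X)=\tfrac12\mathbb E(f(X)-f(X'))^2\le R_j^2/2 .$$
Now $Z=D(X,Y)$ with $X$ and $Y$ independent and of this kind. The functions $x\mapsto D(x,y)$ and $y\mapsto\mathbb ED(X,y)$ are 1-Lipschitz. Therefore $\operatorname{Var}Z=\mathbb E\operatorname{Var}(Z\mid Y)+\operatorname{Var}\mathbb E[Z\mid Y]\le R_j^2$. ■

This does not suffice, since bounding $R_j$ by an average distance is the problem we started with. We strengthen the bound for pairs whose mean is small, using an elementary fact.

**Proposition 3** *Let $f,h$ be affine functions on $[0,1]$. Suppose $h\le0$ at every zero of $f$, and at each endpoint of $[0,1]$ where $f\le0$. Then $h\le0$ wherever $f\le0$.*

Indeed, $\{f\le0\}$ is empty or is an interval with $h\le0$ at both ends.

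**The Invariant:** Fix a parameter $u\ge1$.

**Definition 4** *A nonnegative random variable $Z$ with mean $m$ is $R$-good if*
$$\operatorname{Var}Z\le R^2-(uR-m)_+^2 .$$

**Lemma 5** *Let $Z$ be $R$-good with mean $m$.*

*(a) $(u^2-1)\operatorname{Var}Z\le m^2$.*

*(b) If $R'\ge R$ and $(u^2-1)R'\le um$, then $Z$ is $R'$-good.*

**Proof** If $m\ge uR$, then (a) follows from $\operatorname{Var}Z\le R^2$. Otherwise it follows from the identity
$$(u^2-1)\big(R^2-(uR-m)^2\big)=m^2-\big(um-(u^2-1)R\big)^2 .$$
For (b), the derivative of $r\mapsto r^2-(ur-m)_+^2$ is $2r$ when $ur\le m$, and $2(um-(u^2-1)r)$ otherwise. Both are nonnegative for $0\le r\le R'$. ■

**Lemma 6** *Suppose all pairs at time $j-1$ are $R_{j-1}$-good, and step $j$ merges $A_1,A_2$ with*
$$(u^2-1)\,\mathrm{Rms}(A_1,A_2)\le u\,a_{j-1}. \tag{1}$$
*Then all pairs at time $j-1$, all blends at step $j$, and hence all pairs at time $j$, are $R_j$-good.*

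**Proof** Write $R=R_j$. Either $R=R_{j-1}$ or $R=\mathrm{Rms}(A_1,A_2)$. In the second case, (1) lets us apply Lemma 5(b) to every pair at time $j-1$. So these pairs are $R$-good in both cases.

For a family of blends $Z_s$ at step $j$, consider the affine functions
$$f(s)=\mathbb EZ_s-uR,\qquad h(s)=\mathbb E(Z_s-uR)^2-R^2=\operatorname{Var}Z_s+f(s)^2-R^2 .$$
Where $f(s)\ge0$, goodness means $\operatorname{Var}Z_s\le R^2$, which is Lemma 2. In particular, $h\le0$ at the zeros of $f$.

Where $f(s)\le0$, goodness means $h(s)\le0$. The endpoints $Z_0$ and $Z_1$ are pairs at time $j-1$, so they are $R$-good. Proposition 3 completes the proof. ■

**Proof** [Proof of Theorem 1] Let $\lambda=\sqrt{1+c^2}$ and $u=\lambda/c$. Then $u^2-1=c^{-2}$, and (1) reads $\mathrm{Rms}(A_1,A_2)\le c\lambda a_{j-1}$.

Pairs at time $0$ are constants, so they are $0$-good. Assume the pairs at time $j-1$ are $R_{j-1}$-good. By Lemma 5(a), each has $\mathrm{Rms}\le\lambda\,\mathrm{Avg}$.

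- If step $j$ is $c$-approximate for $\mathrm{Avg}$, then $\mathrm{Rms}(A_1,A_2)\le\lambda\,\mathrm{Avg}(A_1,A_2)\le c\lambda a_{j-1}$.
- If it is $c$-approximate for $\mathrm{Rms}$, take a pair $(P,Q)$ attaining $a_{j-1}$. Then $\mathrm{Rms}(A_1,A_2)\le c\,\mathrm{Rms}(P,Q)\le c\lambda a_{j-1}$.

So (1) holds, and Lemma 6 continues the induction. Lemma 5(a) gives the variance bound for all pairs and blends. Since $\mathrm{Avg}\le\mathrm{Rms}$, inequality (1) also shows that each step is $c\lambda$-approximate for both linkages. ■

The choice $u=1$ gives a statement that needs no greedy rule.

**Lemma 7** *In any run, $R_j\le2T_j$.*

**Proof** With $u=1$, condition (1) always holds, so Lemma 6 applies at every step. If $R_j>R_{j-1}$, the pair merged at step $j$ is $R_j$-good, has second moment $R_j^2$, and has mean $m\le R_j$. Thus $R_j^2-m^2\le R_j^2-(R_j-m)^2$, which gives $R_j\le2m\le2T_j$. Otherwise the claim follows by induction. ■

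Theorem 1 also bounds the least-squares error of the dendrogram.

**Corollary 8** *Run exact average-linkage with unit weights. Let $U(x,y)$ be the value of $\mathrm{Avg}$ at the merge that joins $x$ and $y$. Then*
$$\sum_{x\ne y}(D(x,y)-U(x,y))^2\le\tfrac12\sum_{x\ne y}D(x,y)^2 .$$

**Proof** For $c=1$, Theorem 1 says that $\operatorname{Var}Z_{A,B}\le\frac12\mathbb EZ_{A,B}^2$. Multiply by $|A||B|$ and sum over the merged pairs. ■

## 4. Mergeable Cluster Embeddings

Now let $S\subset\mathbb R^d$ with the Euclidean distance. For a cluster $C$, let $\mu(C)$ be its centroid and let $\sigma(C)^2=\mathbb E\|X-\mu(C)\|^2$. Give every cluster its own unit vector $e_C$, orthogonal to $\mathbb R^d$ and to the vectors of the other clusters. Define
$$\psi(C)=\mu(C)+\sigma(C)\,e_C .$$

On arbitrary clusterings $\psi$ has unbounded distortion. For example, take $A=\{1,N\}$ with weights $N,1$, and $B=\{0\}$. Then $\mathrm{Avg}(A,B)<2$, while $\|\psi(A)-\psi(B)\|=\sqrt N$. The next theorem shows that the algorithm never builds such a pair.

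**Theorem 9** *The embedding $\psi$ is $(d+1)$-sparse, and $\psi(A_1\cup A_2)$ can be computed in $O(d)$ time from $\psi(A_1)$, $\psi(A_2)$ and the two cluster weights.*

*Suppose each step of a run either is $c$-approximate for $\mathrm{Avg}$ or merges a pair whose embedded distance is at most $c$ times the smallest. Then $\psi$ has distortion $\sqrt{1+c^2}$ on every clustering of the run, and the run is $c\sqrt{1+c^2}$-approximate for $\mathrm{Avg}$.*

**Proof** If $A_2$ carries a fraction $s$ of the weight of $A=A_1\cup A_2$, then $\mu(A)=(1-s)\mu(A_1)+s\mu(A_2)$ and
$$\sigma(A)^2=(1-s)\sigma(A_1)^2+s\,\sigma(A_2)^2+s(1-s)\|\mu(A_1)-\mu(A_2)\|^2 .$$
The new cluster reuses the vector $e_{A_1}$. Expanding the square, as in Proposition 2 of Lavastida et al. (2021), gives
$$\mathrm{Rms}(A,B)^2=\|\mu(A)-\mu(B)\|^2+\sigma(A)^2+\sigma(B)^2=\|\psi(A)-\psi(B)\|^2 .$$
Theorem 1 now applies. ■

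Thus any method for finding approximately closest pairs can be used on the vectors $\psi(C)$, and the data points are never read again. With exact closest pairs the guarantee is $\sqrt2$ in place of $5\sqrt3$. In general it improves on $5\sqrt3\,c$ whenever $c<\sqrt{74}$.

**Limits:** The restriction to clusterings built by the algorithm is necessary, even for embeddings that are dense and see all the clusters at once.

**Theorem 10** *If every clustering of points in $\mathbb R^d$ has an embedding into Hilbert space with distortion $\alpha$, then $\alpha\ge3\sqrt{d/(3d+2)}$.*

Both bounds in Theorem 9 also have the right order in $c$.

**Proposition 11** *For every $c>2$ there are runs on the line, $c$-approximate for $\mathrm{Rms}$, in which $\psi$ has distortion at least $(c^2-1)/(3c)-o(1)$ and the approximation factor for $\mathrm{Avg}$ is at least $(c^2-1)/6-o(1)$, as the number of points grows. There is also a run, exact for both linkages, in which the distortion is at least $\sqrt{7/6}$.*

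The proofs are in Appendix B.

## 5. Power-Mean Linkages

Call two linkages *equivalent* if for every $c$ there is a $C$ such that any run that is $c$-approximate for one of them is $C$-approximate for the other. The constant $C$ may not depend on the metric space, its size or its weights. This relation is transitive.

**Theorem 12** *For $p\in[-\infty,\infty]$, the linkage $M_p$ is equivalent to average-linkage if and only if $0\le p<\infty$.*

The proof controls both tails of $Z_{A,B}$. The following lemma reduces such estimates to blends that lie exactly on a threshold.

**Lemma 13** *Let $F,H:(0,\infty)\to\mathbb R$ be such that $F(z)\le0$ implies $H(z)\le0$. Suppose every blend at step at most $j$ with $\mathbb EF(Z)=0$ has $\mathbb EH(Z)\le0$. Then every pair at time at most $j$ with $\mathbb EF(Z)\le0$ has $\mathbb EH(Z)\le0$.*

**Proof** We use induction on time. At time $0$, each $Z$ is a constant. For a pair created by a merge, apply Proposition 3 with $f(s)=\mathbb EF(Z_s)$ and $h(s)=\mathbb EH(Z_s)$. ■

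**Large Distances:** The upper tail decays exponentially at scale $R_j$.

**Lemma 14** *For each $p\in[1,\infty)$ there is a constant $K_p$ such that in any run, every pair at time $j$ with mean $m$ satisfies $\mathbb EZ^p\le K_p\,m\,(m+R_j)^{p-1}$.*

**Proof** The case $j=0$ is trivial, so let $R=R_j>0$. Fix $a>0$. Suppose a blend at step at most $j$ has $\Pr[Z>a]=\frac12$, and let $Z'$ be an independent copy. By Lemma 2,
$$2R^2\ge\mathbb E(Z-Z')^2\ge2\cdot\tfrac12\cdot\Pr[Z>a+3R]\cdot9R^2 ,$$
so $\Pr[Z>a+3R]\le\frac14$. Apply Lemma 13 with
$$F(z)=\mathbf 1[z>a]-\tfrac12,\qquad H(z)=\mathbf 1[z>a+3R]-\tfrac12\mathbf 1[z>a].$$
It shows that a pair with $\Pr[Z>a]\le\frac12$ has $\Pr[Z>a+3R]\le\frac12\Pr[Z>a]$.

Let $b=3(m+R)$. Markov's inequality gives $\Pr[Z>b]\le m/b\le\frac13$. Hence $\Pr[Z>(k+1)b]\le2^{-k}m/b$ for all integers $k\ge0$, and
$$\mathbb EZ^p\le mb^{p-1}\Big(1+\sum_{k\ge0}2^{-k}(k+2)^p\Big).\qquad\blacksquare$$

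**Small Distances:** The lower tail decays polynomially.

**Lemma 15** *Under the hypothesis of Theorem 1, let $\gamma=\sqrt{1+c^{-2}}-1$. Every pair with mean $m$ satisfies $\Pr[Z\le\epsilon m]\le4\epsilon^\gamma$ for $0<\epsilon\le1$.*

**Proof** Let $u=1+\gamma$, $a=u/(u+1)$ and $b=u/(u-1)$. Then $a<1$, $b\ge2$, $ab=1+c^2$ and $a+b=2ab$. By Theorem 1, a blend with mean $\theta$ satisfies
$$\mathbb E(a\theta-Z)(b\theta-Z)=\mathbb EZ^2-(1+c^2)\theta^2\le0 .$$
The function $H(z)=(a\theta-z)(b\theta-z)_+$ is at most $(a\theta-z)(b\theta-z)$, and it is nonpositive for $z\ge\theta$. Lemma 13 with $F(z)=\theta-z$ shows that our pair has $\mathbb EH(Z)\le0$ whenever $0<\theta\le m$.

Put $s=b\theta$ and $J(s)=\mathbb E(s-Z)_+^2$. Since $1-a/b=2/(u+1)$, the inequality $\mathbb EH(Z)\le0$ reads $(u+1)J(s)\le sJ'(s)$. So $J(s)/s^{u+1}$ is nondecreasing on $(0,bm]$. As $J(bm)\le(bm)^2$, we get $J(s)\le s^2(s/(bm))^\gamma$ on this interval. Finally,
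$$\Pr[Z\le\epsilon m]\le J(2\epsilon m)/(\epsilon m)^2\le4\epsilon^\gamma.\qquad\blacksquare$$

**The Geometric Mean:** A few tiny distances can make a geometric mean small while the clusters are far apart. Appendix A shows that a run guided by the geometric mean never reaches this situation.

**Lemma 16** *For each $c$ there is a constant $K(c)$ such that in every run that is $c$-approximate for $M_0$, all pairs satisfy $\mathrm{Avg}\le K(c)M_0$.*

**Proof** [Proof of Theorem 12] If two linkages agree within constant factors on all pairs of a run, then a constant approximation for one is a constant approximation for the other.

*Case $1\le p<\infty$.* Let the run be $c$-approximate for $\mathrm{Avg}$ or for $M_p$, and take a pair $(A,B)$ at time $j$. Since $\mathrm{Avg}\le M_p$ and minima never decrease, $T_j\le cM_p(A,B)$ in both cases. Lemma 7 gives $R_j\le2cM_p(A,B)$. For this pair, Lemma 14 then gives $M_p^p\le K_p\,\mathrm{Avg}\cdot((1+2c)M_p)^{p-1}$. Hence
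$$\mathrm{Avg}\le M_p\le K_p(1+2c)^{p-1}\mathrm{Avg}.$$

*Case $0<p<1$.* The function $D^p$ is a metric, and its linkages $\mathrm{Avg}$ and $\mathrm{Rms}$ are $M_p^p$ and $M_{2p}^p$. By Theorem 1, $M_p$ is equivalent to $M_{2p}$. Finitely many doublings lead to the previous case.

*Case $p=0$.* In a run that is $c$-approximate for $\mathrm{Avg}$, Lemma 15 gives $\mathbb E(\ln(m/Z))_+\le\int_0^\infty4e^{-\gamma t}\,dt=4/\gamma$. So $e^{-4/\gamma}\mathrm{Avg}\le M_0\le\mathrm{Avg}$. Lemma 16 gives the other direction.

*Cases $p<0$ and $p=\infty$.* Counterexamples on the line are given in Appendix B. ■

## 6. Conclusions and Future Work

The clusters built by average-linkage satisfy a reverse Hölder inequality in every metric space. In Euclidean space, a centroid and a variance therefore summarize them more accurately than any embedding can summarize arbitrary clusters. The choice among power means with $0\le p<\infty$ affects only the approximation constant.

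We have not determined the best distortion of $\psi$ on exact runs. It lies between $\sqrt{7/6}$ and $\sqrt2$. We also do not know the best exponent in Lemma 15 for exact runs, where our bound is $\sqrt2-1$. An exponent above $1$ would make exact average-linkage a constant approximation for the harmonic mean as well.

## Appendix A. Analysis of Geometric Linkage

This appendix proves Lemma 16. Write $G=M_0$ and fix a run that is $c$-approximate for $G$. Let $K$ be the largest ratio $\mathrm{Avg}/G$ over all its pairs, and put $w=\ln(3cK)$. We derive an inequality with $K$ on both sides.

Let $t_j$ be the minimum of $G$ at time $j$. This sequence is nondecreasing, so Lemma 7 gives
$$R_j\le2T_j\le2cK\,t_{j-1}\qquad(j\ge1). \tag{2}$$

**Lemma 17** *Every pair satisfies $\mathbb E(\ln G-\ln Z)_+^2\le8w^2$.*

**Proof** Consider a blend $Z$ of $(A_1,B)$ and $(A_2,B)$ with geometric mean $g$. We may assume $G(A_1,B)\le g$. Then $G(A_1,A_2)\le cg$, because the step is $c$-approximate. So $\mathrm{Avg}(A_1,B)\le Kg$, and by the triangle inequality
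$$\mathrm{Avg}(A_2,B)\le\mathrm{Avg}(A_1,B)+\mathrm{Avg}(A_1,A_2)\le(1+c)Kg .$$
Hence $\mathbb EZ\le(1+c)Kg$. Since $\ln(Z/g)$ has mean zero, Jensen's inequality gives
$$\mathbb E(\ln g-\ln Z)_+=\mathbb E(\ln(Z/g))_+\le\mathbb E\ln(1+Z/g)\le w. \tag{3}$$
Every pair is a constant or a blend, so (3) holds for pairs too.

Fix a pair and let $h(\theta)=\mathbb E(\theta-\ln Z)_+$. We apply Lemma 13 with
$$F(z)=\theta-\ln z,\qquad H(z)=(\theta-\ln z)_+-\tfrac12(\theta+2w-\ln z)_+ .$$
If $F(z)\le0$ then $H(z)\le0$. For a blend with $\mathbb E\ln Z=\theta$, inequality (3) and Jensen's inequality give $\mathbb EH(Z)\le w-\frac12\cdot2w=0$. Therefore $h(\theta)\le\frac12h(\theta+2w)$ for all $\theta\le\ln G$.

Together with (3), this gives $h(\ln G-2kw)\le2^{-k}w$ for integers $k\ge0$. Since $h$ is nondecreasing,
$$\mathbb E(\ln G-\ln Z)_+^2=2\int_0^\infty h(\ln G-s)\,ds\le8w^2.\qquad\blacksquare$$

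**Lemma 18** *Every pair at time $i$ satisfies $\mathrm{Avg}\le16R_i+4G\sqrt{cK}$.*

**Proof** Let $m$ be the mean of the pair. We may assume $m>16R_i$ and $m>2G$. By Lemma 2 and Chebyshev's inequality, $\Pr[Z<m/2]\le1/64$. In particular, $\Pr[Z<G]\le1/64$. By Cauchy–Schwarz and Lemma 17,
$$\tfrac{63}{64}\ln\frac m{2G}\le\mathbb E(\ln Z-\ln G)_+=\mathbb E(\ln G-\ln Z)_+\le\sqrt{8w^2/64}.$$
Thus $\ln(m/(2G))\le w/2$, which means $m\le2G\sqrt{3cK}$. ■

**Proof** [Proof of Lemma 16] Let $(A,B)$ be a pair at time $j$ that attains $K$. Scale the metric so that $G(A,B)=1$ and $\mathrm{Avg}(A,B)=K$. Then $t_j\le1$, so (2) and Lemma 2 give $\mathrm{Rms}(A,B)\le3cK$.

We go back to a time when merges were much cheaper. Let $\tau=1/(128c)$. Let $i\le j$ be the largest index such that $i=0$ or $t_{i-1}\le\tau$. By (2), $R_i\le K/64$.

Draw $X\in A$ and $Y\in B$ independently, and let $P,Q\in\mathcal C_i$ be the clusters containing them. Then
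$$\mathbb E\,\mathrm{Avg}(P,Q)=K,\qquad\mathbb E\,\mathrm{Avg}(P,Q)^2\le(3cK)^2,\qquad\mathbb E\ln G(P,Q)=0 .$$
Also $G(P,Q)\ge\tau$ always. Indeed, if $i<j$ then $t_i>\tau$, and if $i=j$ then $(P,Q)=(A,B)$.

Put $\epsilon=(12c)^{-2}$ and $L=\tau^{-1/\epsilon}$, both of which depend only on $c$. The variable $\ln(G(P,Q)/\tau)$ is nonnegative with mean $\ln(1/\tau)$. By Markov's inequality, $\Pr[G(P,Q)>L]\le\epsilon$. We use Lemma 18 when $G(P,Q)\le L$ and Cauchy–Schwarz on the remaining event:
$$K\le\frac K4+4L\sqrt{cK}+3cK\sqrt\epsilon=\frac K2+4L\sqrt{cK}.$$
Hence $K\le64cL^2$. ■

## Appendix B. Lower Bound Proofs

### B.1. Arbitrary Clusterings

We use two standard facts (see Benyamini and Lindenstrauss, 2000). A metric space embeds into Hilbert space with distortion $\alpha$ if all its finite subsets do. A Lipschitz map from $\mathbb R^d$ to a Hilbert space is differentiable almost everywhere.

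**Proof** [Proof of Theorem 10] On $\mathbb R^d\times[0,\infty)$, define the distance between distinct elements by
$$\rho((x,s),(y,t))=\|x-y\|+s+t .$$
Fix a unit vector $v$. Represent $(x,s)$ by the cluster $\{x+\epsilon sv,\ x+sv/\epsilon\}$ with weights $1-\epsilon$ and $\epsilon$; this is a singleton when $s=0$. For finitely many elements and small $\epsilon$, the clusters are disjoint. Their average distances tend to $\rho$ as $\epsilon\to0$. (Weights can be avoided by taking $\epsilon=1/k$ and using $k$ distinct points near these locations.)

So each finite subset embeds with distortion $\alpha$, and the whole space has an embedding $\Phi$ with $\rho\le\|\Phi(\cdot)-\Phi(\cdot)\|\le\alpha\rho$. The map $x\mapsto\Phi(x,0)$ is differentiable at some point $x_0$, with derivative $L$ of norm at most $\alpha$. For $h>0$ let
$$g_h(z)=\big(\Phi(x_0+hz,h)-\Phi(x_0+hz,0)\big)/h,$$
so that $\|g_h(z)\|\le\alpha$.

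Let $v_0=0,v_1,\dots,v_d$ be the vertices of a regular simplex with unit edges. Let $\Lambda=\{\sum_{i\ge1}k_iv_i:k_i\in\{1,\dots,N\}\}$. For $z\in\Lambda$ and $i\ne j$, the elements $(x_0+h(z+v_i),h)$ and $(x_0+h(z+v_j),h)$ are at distance $3h$. Hence, as $h\to0$,
$$9\le\big\|L(v_i-v_j)+g_h(z+v_i)-g_h(z+v_j)\big\|^2+o(1).$$
Expand the square and average over $z\in\Lambda$ and $i\ne j$. There are three terms.

- The term $\|L(v_i-v_j)\|^2$ is at most $\alpha^2$.
- The average of $g_h$ over $\Lambda+v_i$ is within $2\alpha/N$ of its average over $\Lambda$. So the cross term contributes at most $8\alpha^2/N$.
- Among $d+1$ vectors of norm at most $\alpha$, the mean squared distance over distinct indices is at most $2\alpha^2(d+1)/d$. This bounds the last term.

Letting $h\to0$ and then $N\to\infty$ gives $9\le\alpha^2(3d+2)/d$. ■

### B.2. Runs on the Line

Fix $c>2$ and $q\in\{1,2\}$. Take the points $0$, $x_0=1$, and $x_k=c2^{k-1}$ for $1\le k\le N$. Let $A_k=\{x_0,\dots,x_k\}$. Choose weights so that for $k\ge1$ the point $x_k$ carries a fraction
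$$\beta=(2^q-1)/(c^q-1)$$
of the weight of $A_k$. By induction, $M_q(\{0\},A_k)=2^k$.

Let step $k$ merge $A_{k-1}$ with $x_k$, and let the final step add the point $0$. All distances across step $k\le N$ lie in $[c2^{k-2},c2^{k-1}]$. Before that step, the pair $(\{0\},A_{k-1})$ has value $2^{k-1}$, and every other pair has all its distances at least $c2^{k-2}\ge2^{k-1}$. So the run is $c$-approximate for $M_q$.

**Proof** [Proof of Proposition 11] Take $q=2$, so that $\beta=3/(c^2-1)$. Then
$$\mathrm{Avg}(\{0\},A_k)\le1+\beta\sum_{i=1}^kx_i\le1+\beta c2^k .$$
This pair has $\mathrm{Rms}=2^k$, while step $k+1$ has $\mathrm{Avg}\ge c2^{k-1}$. As $k$ grows, the distortion is at least $1/(\beta c)-o(1)$ and the approximation factor is at least $1/(2\beta)-o(1)$.

For the exact run, take the points $-1,0,1,2$ with weights $1,3,3,1$. Form $\{-1,0\}$ and then $\{1,2\}$, each at the minimum cost $1$. The distance between these two clusters is $1$ plus the sum of two independent Bernoulli$(1/4)$ variables. Its mean is $3/2$ and its variance is $3/8$, so $\mathrm{Rms}^2/\mathrm{Avg}^2=7/6$. ■

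**Proof** [Proof of Theorem 12, remaining cases] Let $-\infty<p<0$ and take $q=1$, so that $\beta=1/(c-1)$. The point $x_0$ carries a fraction $(1-\beta)^k$ of the weight of $A_k$. Hence
$$M_p(\{0\},A_k)\le(1-\beta)^{-k/|p|}.$$
Fix $c$ so large that $(1-\beta)^{-1/|p|}<2$. Step $k+1$ has $M_p\ge c2^{k-1}$. So the run is $c$-approximate for $\mathrm{Avg}$, while its factor for $M_p$ is unbounded as $N\to\infty$. The same run works for $p=-\infty$, since $M_{-\infty}(\{0\},A_k)=1$.

For $p=\infty$, take the points $0,1,\dots,N$, give the point $i$ weight $2^i$, and merge from left to right. Every pair has $\mathrm{Avg}\ge1$ and every step has $\mathrm{Avg}<2$, so the run is 2-approximate for $\mathrm{Avg}$. Step $N-2$ has $M_\infty=N-2$, while the pair $(\{N-1\},\{N\})$ has $M_\infty=1$. ■
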